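# The Exact Approximation Threshold for Defending Elections Against Misinformation

Claude

*Autonomous unpublished manuscript*

## Abstract

Wilder and Vorobeychik introduced a zero-sum game in which an attacker spreads misinformation over advertising channels and a defender immunizes voters against it. When channels overlap, their algorithm comes within a factor 2 of the minimax value $\tau$, using a logarithmically larger budget. Known methods for online submodular maximization lower the factor to $e/(e-1)\approx1.582$, and it is NP-hard to estimate $\tau$ more accurately. We show that the defender can nevertheless achieve the factor $1+1/e\approx1.368$, and that this is optimal. More generally, with $\alpha\ge1$ times the original budget, a deterministic polynomial-time algorithm holds the attacker to
$$(1+1/e)(1-e^{-\alpha})\,\tau+e^{-\alpha}\tau_0+\epsilon,$$
where $\tau_0$ is the attacker's payoff against no defense. Unless P = NP, this bound, capped at $\tau_0$, is tight for every constant $\alpha$ and every value of $\tau/\tau_0$. The guarantee extends to uncertain voter preferences.

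## Introduction

A platform that wants to protect an election from false stories can monitor only some of the channels that reach voters, and whoever spreads those stories can adapt to its policy. Wilder and Vorobeychik (2019) modeled this conflict as a zero-sum game with $n$ voters and $m$ channels. The attacker advertises on $k_a$ channels, the defender protects $k_d$ channels, and the payoff is the expected number of voters who are misled.

Their main theorem concerns the *nondisjoint* case, where a voter may follow several channels. It gives a mixed strategy that protects $(\ln(n/\epsilon)+O(1))k_d$ channels and concedes at most $2\tau+\epsilon$, where $\tau$ is the minimax value for budget $k_d$. The factor 2 comes from the learning algorithm that simulates the attacker. Substituting a learner with a $(1-1/e)$-regret guarantee (Streeter and Golovin 2008; Chen, Hassani, and Karbasi 2018; Zhang et al. 2022) gives the factor $e/(e-1)$. We regard that factor as the state of the art.

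There is an obstacle to going further. If the defender's messages have no effect, then computing $\tau$ includes maximum coverage as a special case. Hence, unless P = NP, no efficient algorithm can report an upper bound on its own loss that is always within a factor smaller than $e/(e-1)$ of $\tau$ (Feige 1998). A defender, however, needs a strategy and does not need such a report. This leads to our question: *how good a defense can be computed, if its value does not have to be estimated?* We answer it as follows.

1. We achieve $(1+1/e)\tau+\epsilon$ with a budget of $(\ln(n/\epsilon)+O(1))k_d$. The algorithm has a guarantee for every budget $\alpha k_d$ with $\alpha\ge1$. In particular, with no extra budget it concedes at most $(1-e^{-2})\tau+\tau_0/e+\epsilon$.

2. We prove matching hardness for the whole trade-off. The factor $1+1/e$ cannot be improved even when the budget is multiplied by $m^{1-\delta}$ and an additive error of $n^{1-\delta}$ is allowed.

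3. We obtain the same guarantee under stochastic and asymmetric uncertainty about preferences, and in the enlarged game that Wilder and Vorobeychik use for adversarial uncertainty.

All proofs are in the appendix.

## Problem Formulation

Let $V$ be the set of $n$ voters and $C$ the set of $m$ channels. An attack on channel $u$ reaches voter $v$ with probability $p_{uv}$. Protecting $u$ immunizes $v$ with probability $q_{uv}$. All these events are independent, and both probabilities are zero if $v$ does not follow $u$. For $S\subseteq C$, write
$$P_v(S)=1-\prod_{u\in S}(1-p_{uv}),\qquad Q_v(S)=1-\prod_{u\in S}(1-q_{uv}).$$
The weight $\theta_v$ indicates whether $v$ initially opposes the attacker's candidate. Our algorithm allows any $\theta_v\in[0,1]$. If the defender protects $S_d$ and the attacker uses $S_a$, the attacker receives
$$f(S_d,S_a)=\sum_{v\in V}\theta_v\,(1-Q_v(S_d))\,P_v(S_a).$$

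The budgets $k_a,k_d$ are positive integers. A *$K$-strategy* is a distribution $\sigma$ over sets of at most $K$ channels. We write $f(\sigma,S_a)$ for the expected payoff and define
$$\operatorname{val}(\sigma)=\max_{|S_a|\le k_a}f(\sigma,S_a),\qquad \tau=\min_{k_d\text{-strategies }\sigma}\operatorname{val}(\sigma),\qquad \tau_0=\operatorname{val}(\emptyset).$$
Every strategy satisfies $\operatorname{val}(\sigma)\le\tau_0\le n$.

An algorithm receives an integer budget $K=\alpha k_d$ with $\alpha\ge1$, and outputs a $K$-strategy as a list of sets with rational probabilities. The best achievable performance will be described by
$$\Gamma_\alpha(s)=\min\left\{1,\ e^{-\alpha}+(1+1/e)(1-e^{-\alpha})\,s\right\}.$$
We write $z_+=\max\{z,0\}$, and $1_S$ for the indicator vector of $S$.

## Related Work

Two lines of work are relevant. The first concerns social influence in elections. Castiglioni et al. (2021) study manipulation by seeding and by changing edges, and Jia et al. (2020) use mathematical programming to block an adversary's influence. The closest work is that of Wilder and Vorobeychik (2019). We use their model and their overall plan, which is to run an online learner and randomize over the defenses it generates (see also Freund and Schapire 1999). They prove APX-hardness, but no bound matching their guarantee.

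The second line concerns minimax problems with submodular payoffs. Wilder (2018) computes approximate equilibrium strategies for the maximizing player. For the minimizing player, Adibi, Mokhtari, and Hassani (2022) obtain the factor $e/(e-1)$ for general convex-submodular objectives and show that it is optimal for that class. Our result does not conflict with theirs: it uses the product form of $f$, and it pays either extra budget or an additive term. Mualem et al. (2023) study problems where both players choose sets, with algorithms that also report a value. Wang and Wang (2026) give a 2-approximation for randomized interdiction of vertex coverage by optimizing a surrogate that approximates the follower's value. By the observation above, an efficiently computable surrogate of that kind cannot certify a factor below $e/(e-1)$ in our game.

We use several standard tools, which are credited where they appear. The new ingredients are the joint reward (2), the inequality in Lemma 3, and the game used in the hardness proof.

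## Nondisjoint populations

We first state the limits on what can be achieved. Both results hold with $\theta_v=1$ for all $v$ and all probabilities in $\{0,1\}$.

**Theorem 1.** *Fix a rational $\alpha\ge1$, $s\in[0,1]$ and $\delta\in(0,1)$. Consider instances with $\alpha k_d$ an integer, $\tau_0\ge1$ and $\tau\le s\tau_0$. Unless P = NP, no polynomial-time algorithm finds, for every such instance, an $\alpha k_d$-strategy with $\operatorname{val}(\sigma)\le(\Gamma_\alpha(s)-\delta)\tau_0$.*

**Theorem 2.** *Fix $\delta\in(0,1)$. Unless P = NP, no polynomial-time algorithm always finds an $\lfloor m^{1-\delta}\rfloor k_d$-strategy with*
$$\operatorname{val}(\sigma)\le(1+1/e-\delta)\,\tau+n^{1-\delta}.$$
*This holds even when $k_d=1$ and $n$ is polynomial in $m$.*

The idea is to offer the attacker many coverage instances, only one of which has a perfect cover. The defender gains only by guarding that instance. A good defense would therefore reveal enough about which formula in a list is satisfiable to decide SAT.

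Our algorithm matches both bounds. It maintains a fractional attack $x\in\mathcal X$ and a fractional defense $y\in\mathcal Y$, where
$$\mathcal X=\Big\{x\in[0,1]^m:\sum_ux_u\le k_a\Big\},\qquad \mathcal Y=\Big\{y\in[0,1]^m:\sum_uy_u\le k_d\Big\}.$$
A *single* learner updates the pair $(x,y)$ to maximize a concave reward. Its regret is measured against a pair consisting of the true best attack and the optimal defense, neither of which we can compute. Two issues must be addressed: turning $y$ into sets of channels, and choosing the reward.

For the first issue, we use pipage rounding (Ageev and Sviridenko 2004) in the following form.

**Lemma 1.** *Let $K$ be an integer, let $z\in[0,1]^m$ satisfy $\sum_uz_u\le K$, and let $c\in\mathbb R^n_{\ge0}$. In $O(mn)$ operations we can find a set $S=\operatorname{Round}(z,c)$ with $|S|\le K$ and*
$$\sum_vc_v(1-Q_v(S))\le\sum_vc_v\prod_u(1-z_uq_{uv}).$$
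*The same holds with $P,p$ in place of $Q,q$.*

In iteration $t$, we scale $y^t$ up to the available budget:
$$z^t_u=\min\{1,\alpha y^t_u\},\qquad \pi^t_v=\prod_u(1-z^t_uq_{uv}).$$
The channels in $H^t=\{u:\alpha y_u^t\ge1\}$ are saturated and cannot be scaled further. As with knapsack-cover inequalities (Carr et al. 2000), we pass to the problem that remains after taking them. Define
$$\theta^t_v=\theta_v(1-Q_v(H^t)),\qquad a_v(x)=\min\Big\{1,\sum_up_{uv}x_u\Big\},\qquad b^t_v(y)=\min\Big\{1,\sum_{u\notin H^t}q_{uv}y_u\Big\}.$$
The exposure of voter $v$ is measured by
$$w^t_v=\phi_\alpha(b_v^t(y^t)),\qquad\text{where}\quad\phi_\alpha(b)=\frac{e^{-\alpha b}-e^{-\alpha}}{1-e^{-\alpha}}\in[0,1].\tag{1}$$

**Algorithm 1: JointGradient$(K,T)$**

1. Set $k=k_a+k_d$, $\nu=\sqrt{k/(2Tmn^2)}$, $x^1=y^1=0$, and $D^0=0\in\mathbb R^n$.
2. For $t=1,\dots,T$:
   - Set $S_d^t=\operatorname{Round}(z^t,(D^{t-1})_+)$.
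   - Set $D^t_v=D_v^{t-1}+1-Q_v(S_d^t)-\pi_v^t$ for each $v$.
   - Compute a supergradient $(\xi^t,\zeta^t)$ at $(x^t,y^t)$ of the reward $h_t$ in (2), as in Lemma 4(a).
   - Let $x^{t+1}$ and $y^{t+1}$ be the Euclidean projections of $x^t+\nu\xi^t$ onto $\mathcal X$ and of $y^t+\nu\zeta^t$ onto $\mathcal Y$.
3. Return the uniform distribution $\hat\sigma_T$ on $S_d^1,\dots,S_d^T$.

The vector $D^t$ records accumulated rounding error, and each rounding step favors the voters who have been underserved so far. This is Blackwell's (1956) approachability strategy. It gives the following bound, in which $W_t(S_a)=\sum_v\theta^t_vw^t_vP_v(S_a)$.

**Lemma 2.** *For any sequence $y^1,\dots,y^T\in\mathcal Y$, the distribution $\hat\sigma_T$ is a $K$-strategy, and every $S_a$ satisfies*
$$f(\hat\sigma_T,S_a)\le e^{-\alpha}f(\emptyset,S_a)+\frac{1-e^{-\alpha}}{T}\sum_{t=1}^TW_t(S_a)+\frac n{\sqrt T}.$$

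For the second issue, we need a reward that keeps $W_t$ small on average. Let $\lambda^t_v=\min\{w_v^t,1/e\}$ and $r^t_v=1-e^{-a_v(x^t)}$, and define
$$h_t(x,y)=\sum_v\theta_v^t\Big[(w^t_v-\lambda^t_v)\,a_v(x)+\lambda_v^t\min\{a_v(x),b^t_v(y)\}-r^t_v\,(1-b^t_v(y))\Big].\tag{2}$$

The reward charges our loss against an attack to two sources. One is what the optimal defense loses against the simulated attack $x^t$. The other is a $1/e$ fraction of what the optimal defense loses against the attack in question. Each of these two losses is at most $\tau$, which explains the factor $1+1/e$. The next inequality shows that the charges suffice for each voter. Combining such a pointwise inequality with a regret bound is in the spirit of smoothness arguments (Roughgarden 2015).

**Lemma 3.** *Let $\alpha\ge1$, $a,b\in[0,1]$, $w=\phi_\alpha(b)$ and $\lambda=\min\{w,1/e\}$. Then*
$$wa-\lambda(a-b)_+\le(1-b)(1-e^{-a}).$$

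**Lemma 4.** *The reward $h_t$ has the following properties.*

*(a) It is concave, and a supergradient with all entries in $[0,n]$ can be computed in $O(mn)$ operations.*

*(b) $h_t(x^t,y^t)\le0$.*

*(c) Let $\sigma$ be a $k_d$-strategy with marginals $\bar y=\mathbb E_{S_d\sim\sigma}[1_{S_d}]$, and let $|S_a|\le k_a$. Then*
$$h_t(1_{S_a},\bar y)\ge W_t(S_a)-(1+1/e)\operatorname{val}(\sigma).$$

By (b), the learner never earns a positive reward. Since its regret is small, no fixed pair $(1_{S_a},\bar y)$ earns much either. Property (c) and Lemma 2 then give the main result.

**Theorem 3.** *For every integer $K\ge k_d$, with $\alpha=K/k_d$, Algorithm 1 returns a $K$-strategy satisfying*
$$\operatorname{val}(\hat\sigma_T)\le(1+1/e)(1-e^{-\alpha})\,\tau+e^{-\alpha}\tau_0+3n\sqrt{\frac{m(k_a+k_d)}{T}}.$$
*The algorithm is deterministic, and each iteration takes $O(mn+m\log m)$ operations.*

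For $0<\epsilon\le n/2$, take $T=\lceil36n^2m(k_a+k_d)/\epsilon^2\rceil$, so that the last term is at most $\epsilon/2$. Since no strategy concedes more than $\tau_0$, we obtain $\operatorname{val}(\hat\sigma_T)\le\Gamma_\alpha(s)\tau_0+\epsilon$ whenever $\tau\le s\tau_0$. This matches Theorem 1. If we also take $K=\lceil k_d\ln(2n/\epsilon)\rceil$, then $e^{-\alpha}\tau_0\le\epsilon/2$ and
$$\operatorname{val}(\hat\sigma_T)\le(1+1/e)\,\tau+\epsilon,$$
which matches Theorem 2.

## Preference uncertainty

Wilder and Vorobeychik also consider three settings in which $\theta$ is not known exactly. We take them in turn.

### Stochastic uncertainty

Suppose that $\theta\in\{0,1\}^n$ is random and neither player observes it. The expected payoff is then $f$ with weights $\Pr[\theta_v=1]$. Theorem 3 allows such weights, so it applies directly.

### Asymmetric uncertainty

Suppose that the attacker observes $\theta\sim\mathcal D$, while the defender can only sample from $\mathcal D$. The objective becomes $\operatorname{val}_{\mathcal D}(\sigma)=\mathbb E_\theta[\operatorname{val}_\theta(\sigma)]$, and we define $\tau$ and $\tau_0$ from it. As in the earlier work, we simulate one attacker for each of $J$ sampled profiles. All of them share the vector $y$.

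**Theorem 4.** *Let $0<\epsilon\le n/2$, $\delta\in(0,1)$ and $T=\lceil36n^2m(k_a+k_d)/\epsilon^2\rceil$. With $J=O\big(n^2\epsilon^{-2}(n\log(n/\epsilon)+\log(1/\delta))\big)$ samples, the resulting $K$-strategy satisfies, with probability at least $1-\delta$,*
$$\operatorname{val}_{\mathcal D}(\hat\sigma_T)\le(1+1/e)(1-e^{-\alpha})\,\tau+e^{-\alpha}\tau_0+\epsilon.$$

### Adversarial uncertainty

To model $\ell$ adversarial errors in $\theta$, Wilder and Vorobeychik enlarge the game. Each voter receives a private channel with $p=1$ and $q=0$, and the attacker may use $\ell$ of these in addition to $k_a$ ordinary channels. Using a private channel is a different operation from changing $\theta_v$, so we state our result for the enlarged game only.

**Theorem 5.** *Theorem 3 holds in the enlarged game, with $m+n$ in place of $m$ and $k_a+\ell$ in place of $k_a$.*

**Conclusion:** With a logarithmically larger budget, the optimal approximation factor for the defender is exactly $1+1/e$ unless P = NP. For constant budget factors, the optimal guarantee is the curve $\Gamma_\alpha$. The defender can thus come closer to the value of the game than any efficient algorithm can estimate that value. Our results are theoretical, and we have not evaluated the algorithm experimentally.

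# Appendix

## A. Hardness result

Fix a rational $\eta$ with $0<\eta\le\delta/12$. We use the following form of Feige's (1998) theorem, given by Ezra, Feldman, and Schlesinger (2024, Proposition 3.2).

**Coverage hardness.** *For every constant $M>1$, there is a polynomial-time map from formulas to triples $(U,\mathcal F,k)$, where $\mathcal F$ is a family of subsets of $U$, each of size $|U|/k$, such that:*

- *A satisfiable formula gives a* good *triple: some $k$ members of $\mathcal F$ cover $U$.*
- *An unsatisfiable formula gives a* bad *triple: for $x\le M$, any $xk$ members cover at most a fraction $1-e^{-x}+\eta^2$ of $U$.*

In a bad triple, the fraction $d$ covered by $xk\le k$ members satisfies
$$d\le1-e^{-x}+\eta x.\tag{3}$$
For $x\ge\eta$ this is immediate. For $x<\eta$, use $d\le x\le1-e^{-x}+x^2/2$.

We also use the following fact, which holds for $s_i,s_i'\in[0,1]$ by changing one factor at a time:
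$$\prod_is_i-\prod_is_i'\le\sum_i(s_i-s_i')_+.\tag{4}$$

### The game

Take $N$ triples $(U,\mathcal F_i,k)$ with a common $k$ and a common universe $U=\{0,\dots,|U|-1\}$. Take also a set system $\mathcal F_0$ on a universe $U_0$, and an integer $k_0$.

We need a small substitute for the product space $U^N$, which we obtain from limited independence as in Even et al. (1998). Fix an odd constant $R$ with $2^{R+1}/(R+1)!\le\eta$, and let $\rho$ be the least prime with $\rho\ge\max\{N,|U|/\eta\}$. Let $\Omega$ be the set of polynomials of degree less than $R$ over $\mathbb F_\rho$. For $\omega\in\Omega$ and $1\le i\le N$, let $\omega_i=\omega(i)\bmod|U|$, viewing $\omega(i)$ as an integer in $[0,\rho)$. For uniformly random $\omega$, any $R$ of the $\omega_i$ are independent, and each $\omega_i$ takes any given value with probability at most $(1+\eta)/|U|$.

**Lemma 5.** *If $U_1,\dots,U_N\subseteq U$ have densities $d_i$ with $\sum_id_i\le1$, then*
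$$\Pr_\omega[\exists i:\omega_i\in U_i]\le1-\prod_i(1-d_i)+2\eta.$$

*Proof.* Let $d_i'=\Pr[\omega_i\in U_i]\le(1+\eta)d_i$, and let $E_j$ be the $j$th elementary symmetric polynomial in the $d_i'$. By the Bonferroni inequality and $R$-wise independence, the probability is at most $\sum_{j=1}^R(-1)^{j-1}E_j$. The opposite Bonferroni inequality, applied to fully independent events, bounds this sum by $1-\prod_i(1-d_i')+E_{R+1}$. Now $E_{R+1}\le(\sum_id_i')^{R+1}/(R+1)!\le\eta$. By (4), replacing $d_i'$ with $d_i$ costs at most another $\eta$. ∎

Fix nonnegative rational constants with $\beta+\gamma+\kappa=1$ and $\beta\le\gamma/e$. There are three kinds of weighted voters, and weights are uniform within each group:

- For each $1\le i\le N$, a group of *private* voters $\{i\}\times U$, of total weight $\beta$.
- The *shared* voters $\Omega$, of total weight $\gamma$.
- The *background* voters $U_0$, of total weight $\kappa$.

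There are two kinds of channels, and all unspecified probabilities are zero:

- For each $i$ and $A\in\mathcal F_i$, an *attack channel* $(i,A)$. It has $p=1$ on the private voters $\{i\}\times A$, on the shared voters with $\omega_i\in A$, and on all background voters.
- For each $i$ and $B\in\mathcal F_0$, a *guard channel* $[i,B]$. It has $q=1$ on the private voters $\{i\}\times U$ and on the background voters in $B$.

Set $k_a=k$ and $k_d=k_0$. To remove the weights, choose a polynomially bounded common denominator $\Lambda$ and replace each voter of weight $\mu$ by $\Lambda\mu$ copies. Then $n\le\Lambda N$. In the rest of this section, payoffs are measured in units of $\Lambda$.

For a $K$-strategy $\sigma$, let $g_i$ be the probability that it uses a guard channel with index $i$. Thus $\sum_ig_i\le K$. Let $\chi$ be the expected fraction of $U_0$ covered by the sets $B$ of its guard channels. Both quantities can be computed from $\sigma$ in polynomial time.

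**Lemma 6.** *Suppose that at most $k_0$ members of $\mathcal F_0$ suffice to cover $U_0$, that triple $i^*$ is good, and that the other $N-1$ triples are bad. Then $\tau_0=1$ and $\tau\le\gamma(1+3\eta)$. Moreover, every $\sigma$ satisfies*
$$\operatorname{val}(\sigma)\ge\gamma+\beta(1-g_{i^*})+\kappa(1-\chi).\tag{5}$$

*Proof.* Consider an attack that uses $x_ik$ attack channels with index $i$, so that $\sum_ix_i\le1$. Their sets cover a subset of $U$ of density $d_i\le x_i$. The private weight reached is $\beta\sum_id_i\le\beta$, so $\tau_0\le1$.

The perfect cover in $\mathcal F_{i^*}$ reaches all shared voters, all background voters, and all of private group $i^*$. This proves $\tau_0=1$ and (5).

To bound $\tau$, let the defender play $[i^*,B]$ for each $B$ in a cover of $U_0$. This immunizes the background voters and private group $i^*$. Put $r=\sum_{i\ne i^*}x_i\le1$. Then $1-d_{i^*}\ge r$, and (3) and (4) give $\prod_{i\ne i^*}(1-d_i)\ge e^{-r}-\eta$. Hence $\prod_i(1-d_i)\ge r/e-\eta$. By Lemma 5, the attacker receives at most
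$$\gamma(1-r/e+3\eta)+\beta r\le\gamma(1+3\eta),$$
where we used $\beta\le\gamma/e$. ∎

### Deciding satisfiability

We prune the self-reduction tree of a formula, a classical technique (Fortune 1979; Ogihara 1995). Given a formula $\varphi$, let $L$ be a polynomial bound on $|U|$, $|\mathcal F|$ and $k$ for the triples of all restrictions of $\varphi$.

Maintain a list of restrictions, initially just $\varphi$. For each variable in turn, replace every formula in the list by its two restrictions. Then, as long as some $N$ formulas in the list have triples with the same pair $(|U|,k)$, perform the following *pruning step*:

> Build the game from these $N$ triples, and run the assumed algorithm within its polynomial time bound. If it returns a $K$-strategy, delete a formula with the smallest $g_i$. Otherwise delete any one of the $N$ formulas.

After pruning, the list has at most $NL^2$ formulas. When all variables are fixed, accept if some formula in the list is true. For polynomial $N$, this takes polynomial time, and it never accepts an unsatisfiable formula.

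Call a step *fatal* if it deletes the only satisfiable formula in the list. If $\varphi$ is satisfiable and no step is fatal, the procedure accepts. In a fatal step, exactly one triple $i^*$ is good. If the algorithm returned a $K$-strategy in that step, then $g_{i^*}\le K/N$.

*Proof of Theorem 1.* We may assume $s\le e/(e+1)$, because $\Gamma_\alpha$ equals 1 from that point on and a smaller $s$ only restricts the instances. Choose rationals $\gamma\le s/(1+3\eta)$ and $\beta\le\gamma/e$ with
$$\beta+\gamma\ge(1+1/e)s-4\eta.$$
This is possible since $(1+1/e)s\le1$. Let $\kappa=1-\beta-\gamma$.

Write $\alpha=\alpha_1/\alpha_2$ with positive integers $\alpha_1,\alpha_2$, and take $M=\alpha_1+1$. Let $(U_0,\mathcal F_0)$ consist of $\alpha_2$ disjoint copies of the triple of the original formula $\varphi$, and let $k_0$ be $\alpha_2$ times that triple's parameter. Then $K=\alpha k_0$ is an integer. If $\varphi$ is satisfiable, $k_0$ members cover $U_0$. If not, then by concavity of $1-e^{-x}$, any $K$ members cover at most a fraction $1-e^{-\alpha}+\eta^2$ of $U_0$.

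Take $N=\lceil K/\eta\rceil$, and fix a rational $\chi_0$ between $1-e^{-\alpha}+\eta^2$ and $1-e^{-\alpha}+\eta$. We add one rule to the procedure: accept at once if a returned $K$-strategy has $\chi>\chi_0$. This can happen only if $\varphi$ is satisfiable.

Suppose that $\varphi$ is satisfiable and a fatal step occurs. By Lemma 6, the game in that step has $\tau\le s\tau_0$, so the algorithm's guarantee applies to it. We also have $g_{i^*}\le\eta$ and $\chi\le\chi_0$. Then (5) gives
$$\operatorname{val}(\sigma)\ge\gamma+\beta+\kappa e^{-\alpha}-\eta=e^{-\alpha}+(1-e^{-\alpha})(\beta+\gamma)-\eta\ge\Gamma_\alpha(s)-5\eta.$$
This exceeds $(\Gamma_\alpha(s)-\delta)\tau_0$, contradicting the guarantee. So no step is fatal, and the procedure decides SAT. ∎

*Proof of Theorem 2.* By decreasing $\delta$, we may assume that it is rational. Take $M=2$, $\kappa=0$, $\mathcal F_0=\{U_0\}$ and $k_0=1$. Choose a rational $\gamma\in[e/(e+1),\,e/(e+1)+\eta]$, and let $\beta=1-\gamma\le\gamma/e$.

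Let $N=\lceil((L+1)/\eta)^{1/\delta}\rceil$. Since $N\le m\le N(L+1)$, the budget $K=\lfloor m^{1-\delta}\rfloor$ satisfies $K/N\le(L+1)N^{-\delta}\le\eta$. Choose $\Lambda\ge(N/\eta)^{1/\delta}$, still polynomial in $N$. Then $n$ is polynomial in $m$, and the additive error in our units is $n^{1-\delta}/\Lambda\le N\Lambda^{-\delta}\le\eta$.

In a fatal step, (5) gives $\operatorname{val}(\sigma)\ge1-\eta$. On the other hand, Lemma 6 and the algorithm's guarantee give
$$\operatorname{val}(\sigma)\le(1+1/e-\delta)\Big(\frac e{e+1}+4\eta\Big)+\eta\le1-0.7\delta+7\eta<1-\eta.$$
So no step is fatal, and the procedure decides SAT. ∎

## B. Regret guarantee for gradient ascent

The following is the standard analysis of Zinkevich (2003).

**Lemma 7.** *Suppose that all entries of $\xi^t$ and $\zeta^t$ lie in $[0,n]$. For every $x\in\mathcal X$ and $y\in\mathcal Y$,*
$$\sum_t\langle\xi^t,x-x^t\rangle\le\frac{k_a}{2\nu}+\frac{\nu Tmn^2}2,\qquad\sum_t\langle\zeta^t,y-y^t\rangle\le\frac{k_d}{2\nu}+\frac{\nu Tmn^2}2.$$
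*The two right-hand sides sum to $n\sqrt{2mkT}$, where $k=k_a+k_d$.*

*Proof.* Projection onto $\mathcal X$ does not increase the distance to $x$, so
$$\|x^{t+1}-x\|^2\le\|x^t-x\|^2-2\nu\langle\xi^t,x-x^t\rangle+\nu^2mn^2.$$
Sum over $t$ and use $\|x^1-x\|^2=\|x\|^2\le k_a$. The argument for $y$ is the same. The last claim follows by substituting $\nu$. ∎

The lemma holds for every sequence of vectors, including vectors that depend on the current iterates.

## C. Rounding the defense

*Proof of Lemma 1.* Let $G(z)=\sum_vc_v\prod_u(1-z_uq_{uv})$. Suppose that two coordinates $u,u'$ are fractional, and move to $z_u+s$ and $z_{u'}-s$. Along this line, $G$ is a polynomial in $s$ of degree at most 2 whose $s^2$ coefficient is nonpositive. It is therefore concave, and one endpoint of the feasible interval for $s$ has value at most $G(z)$. Moving to that endpoint preserves $\sum_uz_u$ and makes at least one more coordinate integral.

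Repeat until at most one fractional coordinate remains, and round that coordinate up. This does not increase $G$, and the sum stays at most $K$ because $K$ is an integer. Processing coordinates from left to right, with prefix and suffix products stored for each voter, takes $O(n)$ operations per step. ∎

*Proof of Lemma 2.* Since $\sum_uz_u^t\le\alpha k_d=K$, each $S_d^t$ has at most $K$ elements.

Let $\Delta^t=D^t-D^{t-1}\in[-1,1]^n$. Lemma 1 gives $\langle(D^{t-1})_+,\Delta^t\rangle\le0$, and therefore
$$\|(D^t)_+\|^2\le\|(D^{t-1})_++\Delta^t\|^2\le\|(D^{t-1})_+\|^2+n.$$
Thus $\|(D^T)_+\|^2\le nT$, and $\sum_v(D^T_v)_+\le n\sqrt T$ by Cauchy–Schwarz. It follows that
$$f(\hat\sigma_T,S_a)=\frac1T\sum_v\theta_vP_v(S_a)\Big(D_v^T+\sum_t\pi_v^t\Big)\le\frac n{\sqrt T}+\frac1T\sum_t\sum_v\theta_v\pi_v^tP_v(S_a).$$
We have $z_u^t=1$ on $H^t$ and $z_u^t=\alpha y_u^t$ elsewhere. Hence, by (1),
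$$\theta_v\pi_v^t=\theta_v^t\prod_{u\notin H^t}(1-\alpha y_u^tq_{uv})\le\theta_v^t\,e^{-\alpha b_v^t(y^t)}=\theta_v^t\big(e^{-\alpha}+(1-e^{-\alpha})w_v^t\big).$$
Substitute this bound, and use $\theta_v^t\le\theta_v$ in the term with coefficient $e^{-\alpha}$. ∎

## D. Nondisjoint case

*Proof of Lemma 3.* Let $\psi(b)=\int_0^1e^{-bs}\,ds$. This function is decreasing, satisfies $\psi\le1$ on $[0,1]$, and has $b\psi(b)=1-e^{-b}$. We first show that
$$w\le(1-b)\psi(b).\tag{6}$$
Equality holds for $b\in\{0,1\}$. For $0<b<1$,
$$\frac{\phi_\alpha(b)}{1-\phi_\alpha(b)}=\frac{\int_b^1e^{-\alpha(s-b)}\,ds}{\int_0^be^{\alpha(b-s)}\,ds}$$
is decreasing in $\alpha$, so $w\le\phi_1(b)$. Moreover,
$$\phi_1(b)=\frac{e^{1-b}-1}{e-1}=(1-b)\,\frac{\int_0^1e^se^{-bs}\,ds}{\int_0^1e^s\,ds}\le(1-b)\psi(b).$$
The last step is Chebyshev's integral inequality, since $e^s$ increases and $e^{-bs}$ decreases. This proves (6).

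If $a\le b$, then (6) gives $wa\le(1-b)\psi(a)a=(1-b)(1-e^{-a})$, as required.

For $a\in[b,1]$, the left side of the lemma is affine in $a$ and the right side is concave. We have just checked $a=b$, so it remains to check $a=1$, that is,
$$w-\lambda(1-b)\le(1-b)(1-1/e).$$
If $\lambda=1/e$, this says $w\le1-b$, which follows from (6). If $\lambda=w$, the left side is $wb$, and (6) gives $wb\le(1-b)(1-e^{-b})\le(1-b)(1-1/e)$. ∎

*Proof of Lemma 4.* (a) Up to a constant, $h_t$ is a combination of the functions $a_v$, $\min\{a_v,b_v^t\}$ and $b_v^t$ with nonnegative coefficients. Each of these is a minimum of at most three affine functions, so $h_t$ is concave. Choosing an active affine function in each minimum gives a supergradient. Voter $v$ contributes a number in $[0,w_v^t]$ to each $x$-coordinate, and a number in $[0,\lambda_v^t+r_v^t]$ to each $y$-coordinate. Finally, $w_v^t\le1$ and $\lambda_v^t+r_v^t\le1/e+(1-1/e)=1$.

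(b) Put $a=a_v(x^t)$ and $b=b_v^t(y^t)$. At $(x^t,y^t)$, the bracket in (2) equals
$$w_v^ta-\lambda_v^t(a-b)_+-(1-e^{-a})(1-b),$$
which is nonpositive by Lemma 3.

(c) Fix a set $S_d$ and a voter $v$, and abbreviate $P=P_v(S_a)$ and $Q=Q_v(S_d\setminus H^t)$. The union bound gives $a_v(1_{S_a})\ge P$ and $b_v^t(1_{S_d})\ge Q$, so their minimum is at least $PQ$. At $(1_{S_a},1_{S_d})$, the bracket in (2) is therefore at least
$$(w_v^t-\lambda_v^t)P+\lambda_v^tPQ-r_v^t(1-Q)\ \ge\ w_v^tP-(1-Q)\Big(\frac Pe+r_v^t\Big).$$
Also,
$$\theta_v^t(1-Q)=\theta_v\big(1-Q_v(S_d\cup H^t)\big)\le\theta_v(1-Q_v(S_d)).$$
Sum over $v$, take the expectation over $S_d\sim\sigma$, and apply Jensen's inequality to the concave function $h_t$. With $c_v=\theta_v\,\mathbb E_{S_d\sim\sigma}[1-Q_v(S_d)]$, this gives
$$h_t(1_{S_a},\bar y)\ge W_t(S_a)-\frac1ef(\sigma,S_a)-\sum_vc_vr_v^t.$$
We have $f(\sigma,S_a)\le\operatorname{val}(\sigma)$. For the last sum, apply Lemma 1 to $x^t$ with the probabilities $p$. It yields a set $S'$ with $|S'|\le k_a$ and
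$$\sum_vc_vr_v^t\le\sum_vc_v\Big(1-\prod_u(1-x_u^tp_{uv})\Big)\le\sum_vc_vP_v(S')=f(\sigma,S')\le\operatorname{val}(\sigma).$$
Combining these bounds proves (c). ∎

*Proof of Theorem 3.* Let $\sigma^*$ be an optimal $k_d$-strategy with marginals $\bar y\in\mathcal Y$, and let $|S_a|\le k_a$. Then
$$\begin{aligned}
\sum_tW_t(S_a)-T(1+1/e)\tau&\le\sum_th_t(1_{S_a},\bar y)&&\text{(Lemma 4(c))}\\
&\le\sum_th_t(x^t,y^t)+n\sqrt{2mkT}&&\text{(Lemmas 4(a) and 7)}\\
&\le n\sqrt{2mkT}&&\text{(Lemma 4(b))}.
\end{aligned}$$
Substituting into Lemma 2, and using $f(\emptyset,S_a)\le\tau_0$, gives
$$f(\hat\sigma_T,S_a)\le e^{-\alpha}\tau_0+(1-e^{-\alpha})(1+1/e)\tau+\frac{n(\sqrt{2mk}+1)}{\sqrt T}.$$
This holds for every $S_a$, and $\sqrt{2mk}+1<2.5\sqrt{mk}$, so the stated bound follows.

In each iteration, the rounding and the supergradient take $O(mn)$ operations. The projections take $O(m\log m)$ operations by sorting. ∎

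The algorithm can be implemented with rational arithmetic. Round each iterate down to a multiple of $2^{-B}$, which preserves feasibility. Use $B$-bit approximations of $\nu$ and of the coefficients $w,\lambda,r$ in the update. The set $H^t$, the active affine functions, $\pi^t$, $D^t$ and the procedure Round are computed exactly. These changes add at most $\operatorname{poly}(n,m,k,T)\,2^{-B}$ to the bounds in Lemma 7. For $B=O(\log(nmkT))$, this is absorbed by the gap between the constants 2.5 and 3.

## E. Asymmetric uncertainty

*Proof of Theorem 4.* Draw profiles $\theta^{(1)},\dots,\theta^{(J)}$ independently from $\mathcal D$. Maintain a vector $x^{t,j}\in\mathcal X$ for each profile, and a single vector $y^t$. Define $h_{t,j}$ by (2), using $\theta^{(j)}$ and $x^{t,j}$. Let $(\xi^{t,j},\zeta^{t,j})$ be its supergradient at $(x^{t,j},y^t)$. Update $x^{t,j}$ with $\xi^{t,j}$, and update $y^t$ with the average of the $\zeta^{t,j}$. The sets $S_d^t$ depend only on $y^1,\dots,y^t$, so Lemma 2 holds for all profiles at once.

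Fix any $k_d$-strategy $\sigma$ with marginals $\bar y$. Let $S_a^j$ be a best response to $\hat\sigma_T$ under $\theta^{(j)}$. Apply Lemma 7 to each sequence $x^{t,j}$ and to $y^t$. Together with Lemma 4(a) and (b), this gives
$$\frac1J\sum_j\sum_th_{t,j}(1_{S_a^j},\bar y)\le n\sqrt{2mkT}.$$
Write $\widehat{\operatorname{val}}=\frac1J\sum_j\operatorname{val}_{\theta^{(j)}}$. Applying Lemma 4(c) and Lemma 2 to each profile and averaging, we obtain
$$\widehat{\operatorname{val}}(\hat\sigma_T)\le(1+1/e)(1-e^{-\alpha})\,\widehat{\operatorname{val}}(\sigma)+e^{-\alpha}\,\widehat{\operatorname{val}}(\emptyset)+\epsilon/2.\tag{7}$$

It remains to control the sampling error. The quantity $\operatorname{val}_\theta(\sigma)\in[0,n]$ depends on $\sigma$ only through the vector $(\mathbb E_\sigma[1-Q_v(S_d)])_{v\in V}\in[0,1]^n$. As a function of this vector, it is $n$-Lipschitz in the maximum norm.

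Take a grid in $[0,1]^n$ with spacing at most $\epsilon/(24n)$ and at most $(24n/\epsilon+2)^n$ points. For the stated $J$, Hoeffding's inequality and a union bound show that, with probability at least $1-\delta$, the empirical and true means differ by at most $\epsilon/12$ at every grid point. On this event, $|\widehat{\operatorname{val}}-\operatorname{val}_{\mathcal D}|\le\epsilon/6$ for every strategy, regardless of its budget.

Take $\sigma$ optimal in (7). The two coefficients on the right sum to less than 2. Replacing $\widehat{\operatorname{val}}$ by $\operatorname{val}_{\mathcal D}$ on both sides therefore costs at most a further $\epsilon/2$. ∎

## F. Adversarial uncertainty

*Proof of Theorem 5.* Let $\mathcal X\subseteq[0,1]^{m+n}$ have budget $k_a$ on the ordinary channels and budget $\ell$ on the private channels. The proof of Theorem 3 uses three properties of $\mathcal X$, and each still holds:

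1. It is convex and contains $0$ and the indicator vector of every feasible attack. Projection onto it can be done separately for the two groups of channels.
2. Every $x\in\mathcal X$ satisfies $\|x\|^2\le k_a+\ell$, as needed in Lemma 7.
3. Every $x^t\in\mathcal X$ can be rounded to a feasible attack $S'$, as needed in Lemma 4(c). For this, apply the rounding in Lemma 1 within one group and then within the other.

The rest of the argument is unchanged. ∎
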